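\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{MnSymbol}

\newcommand{\lnext}{\bigcirc}
\newcommand{\wprev}{\text{\textcircled{\scriptsize\itshape w}}}
\newcommand{\sprev}{\text{\textcircled{\scriptsize\itshape s}}}
\newcommand{\once}{\diamondminus}
\newcommand{\sofar}{\boxminus}
\newcommand{\until}{\,\mathcal{U}\,}
\newcommand{\since}{\,\mathcal{S}\,}
\newcommand{\LPLTLp}{\mathsf{LPLTL}^{\mathsf{P}}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ax}[1]{\textup{(\textsf{#1})}}

\begin{document}

\title{A Short Completeness Proof for Linear Temporal Justification Logic with Past Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
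We give a short, self-contained proof that Ghari's temporal justification logic $\LPLTLp$ is sound and complete, for every constant specification and every finite set of premises, with respect to both interpreted systems and Mkrtychev-style models. The axioms are taken to include two duality laws on which the original proof tacitly relies; we show that without them completeness fails. The countermodel is a single run produced by one greedy rule. We then use the same construction to prove completeness, with respect to Mkrtychev-style models, for every extension by Ghari's eleven connecting principles.
\end{abstract}

\section{Introduction}

Logics of knowledge and time describe how the knowledge of agents develops along the runs of a system, with the natural numbers serving as moments \cite{HMV04}. Justification logics, beginning with Artemov's Logic of Proofs \cite{Art01}, replace ``agent $i$ knows $\varphi$'' by an assertion $[t]_i\varphi$ that names a reason $t$. The two were combined in \cite{Buc15,BGS17}. Ghari \cite{Gha18} added past operators, and his main theorem says that the resulting logic $\LPLTLp$ is sound and complete for two semantics.\footnote{A journal version appeared as \cite{Gha23}. We have not seen its text, and all our comparisons and references concern the arXiv version.}

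Ghari's proof forms a finite quotient of the maximal consistent sets. Two reachability arguments supply paths that fulfil single until and since formulas. These paths are spliced into runs, and each semantics then receives its own canonical model. The proof for the future fragment \cite{BGS17} uses finite sets only, but it still needs reachability, splicing and canonical accessibility relations. Proofs for purely temporal logic use filtration \cite{GPSS80,GvG17}, tableau graphs \cite{LP00,KM08}, or normal forms and interval reasoning \cite{Mos06}.

Our purpose is to prove the theorem without this machinery, and without assuming any other completeness result. There are three steps.
\begin{enumerate}
\item A short derivation moves the problem to the first moment (Lemma~\ref{lem:start}). After that, nothing is ever constructed backwards.
\item The run always moves to a successor that it has so far used least often. This one rule, which does not look at until formulas, fulfils all of them (Lemma~\ref{lem:fair}). No path is searched for.
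\item We take the moments themselves as states and equality as accessibility, so that one countermodel serves both semantics (Theorem~\ref{thm:complete}).
\end{enumerate}

The ingredients have precedents, and the simplification lies in combining them. Defining successors by consistency, and using a disjunction of states as an invariant, is the method of \cite{KP81,HMV04}. The idea of fulfilling eventualities along a fair path goes back, as far as we know, to Gabbay, Pnueli, Shelah and Stavi \cite{GPSS80}, and choosing the least used option is a familiar way to be fair. The shift to the first moment occurs in \cite[Sect.~13.2]{Mos06}, and as an axiom in \cite{GvG17}. The evidence function in Theorem~\ref{thm:complete} is that of \cite{BGS17}, and doing without accessibility is Mkrtychev's idea \cite{Mkr97}.

The statement in \cite{Gha18} needs one correction: its proof relies on two duality laws which its axioms, read literally, do not provide (Remark~\ref{rem:dual} and Proposition~\ref{prop:dual}). The proof of the main theorem ends in Section~\ref{sec:complete}. Section~\ref{sec:connect} is an application to Mkrtychev-style models for the connecting principles. It covers \ax{generalize} with the ordinary application operator, a case left open in \cite[Sect.~8.1]{Gha18}.

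\section{Language}

Fix finitely many agents $i$ and countably many justification constants $c$, justification variables $x$, and atomic propositions $P\in\Prop$. Terms and formulas are given by
\begin{align*}
t &::= c \mid x \mid\ !t \mid t+t \mid t\cdot t,\\
\varphi &::= P \mid \bot \mid \varphi\to\varphi \mid \lnext\varphi \mid \wprev\varphi \mid \varphi\until\varphi \mid \varphi\since\varphi \mid [t]_i\varphi .
\end{align*}
Here $\lnext$ is \emph{next}, $\wprev$ is \emph{weak previous}, $\mathcal U$ is \emph{until} and $\mathcal S$ is \emph{since}. We put $\neg\varphi:=\varphi\to\bot$, define $\top,\vee,\wedge,\leftrightarrow$ classically, and abbreviate
\begin{gather*}
\sprev\varphi:=\neg\wprev\neg\varphi,\qquad
\Diamond\varphi:=\top\until\varphi,\qquad
\once\varphi:=\top\since\varphi,\\
\Box\varphi:=\neg\Diamond\neg\varphi,\qquad
\sofar\varphi:=\neg\once\neg\varphi .
\end{gather*}
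We write $\Sub(\chi)$ for the set of subformulas of $\chi$, where $\varphi$ counts as a subformula of $[t]_i\varphi$. Atomic propositions and formulas $[t]_i\varphi$ are called \emph{prime}.

\section{Axioms}

\subsection*{Propositional and Temporal Logic}
The rules are modus ponens and necessitation for each $O\in\{\lnext,\wprev,\Box,\sofar\}$: from $\vdash\varphi$ infer $\vdash O\varphi$. The axioms are all tautologies and the following schemes.
\begin{enumerate}
\item $O(\varphi\to\psi)\to(O\varphi\to O\psi)$, for the same four $O$ \hfill \ax{k}
\item $\lnext\neg\varphi\leftrightarrow\neg\lnext\varphi$ \hfill \ax{fun}
\item $\Box(\varphi\to\lnext\varphi)\to(\varphi\to\Box\varphi)$, \quad $\sofar(\varphi\to\wprev\varphi)\to(\varphi\to\sofar\varphi)$ \hfill \ax{ind}
\item $\varphi\until\psi\to\Diamond\psi$ \hfill \ax{U1}
\item $\varphi\until\psi\leftrightarrow\psi\vee(\varphi\wedge\lnext(\varphi\until\psi))$ \hfill \ax{U2}
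\item $\varphi\since\psi\to\once\psi$ \hfill \ax{S1}
\item $\varphi\since\psi\leftrightarrow\psi\vee(\varphi\wedge\sprev(\varphi\since\psi))$ \hfill \ax{S2}
\item $\sprev\varphi\to\wprev\varphi$ \hfill \ax{sw}
\item $\once\wprev\bot$ \hfill \ax{initial}
\item $\varphi\to\lnext\sprev\varphi$ \hfill \ax{FP}
\item $\varphi\to\wprev\lnext\varphi$ \hfill \ax{PF}
\item $\Box\neg\varphi\to\neg\Diamond\varphi$, \quad $\sofar\neg\varphi\to\neg\once\varphi$ \hfill \ax{dual}
\end{enumerate}

\subsection*{Justification Logic}
\begin{enumerate}
\setcounter{enumi}{12}
\item $[t]_i(\varphi\to\psi)\to([s]_i\varphi\to[t\cdot s]_i\psi)$ \hfill \ax{application}
\item $[t]_i\varphi\to[t+s]_i\varphi$, \quad $[s]_i\varphi\to[t+s]_i\varphi$ \hfill \ax{sum}
\item $[t]_i\varphi\to\varphi$ \hfill \ax{reflexivity}
\item $[t]_i\varphi\to[!t]_i[t]_i\varphi$ \hfill \ax{positive introspection}
\end{enumerate}
A \emph{constant specification} is a set of formulas $[c_n]_{i_n}\dots[c_1]_{i_1}\varphi$, with $n\ge1$ and $\varphi$ an axiom, that is closed under deleting the outermost prefix when $n>1$. We fix an arbitrary constant specification $\CS$ and count its members as theorems.

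We write $\vdash$ for derivability in the resulting system $\LPLTLp_\CS$. A formula $\varphi$ is \emph{consistent} if $\not\vdash\neg\varphi$. For finite $T$, we write $T\vdash\varphi$ for $\vdash\bigwedge T\to\varphi$. By the deduction theorem, this is derivability from $T$ with necessitation restricted to theorems.

\begin{remark}\label{rem:dual}
This is the system of \cite{Gha18} together with \ax{dual}, which only removes a double negation under $\Diamond$ and $\once$. The proof in \cite{Gha18} depends on it through Lemma~3.7 of that paper, stated there without proof. That lemma contains the rule ``from $\rho\to\neg\psi\wedge\lnext\rho$ infer $\rho\to\neg(\varphi\until\psi)$'' and its past analogue. With $\varphi=\top$ and $\rho=\Box\neg\psi$ or $\rho=\sofar\neg\psi$, these rules yield \ax{dual}. So we assume nothing that the original proof does not.
\end{remark}

\begin{lemma}\label{lem:basic}
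\begin{enumerate}
\item The operators $\lnext$ and $\wprev$ preserve provable implications, and $\lnext$ provably commutes with the Boolean connectives.
\item The formulas $\varphi$, $\lnext\sprev\varphi$ and $\lnext\wprev\varphi$ are provably equivalent.
\item If $\vdash\rho\to\lnext\rho$ and $\vdash\rho\to\neg\psi$, then $\vdash\rho\to\neg\Diamond\psi$. The same holds with $\wprev,\once$ in place of $\lnext,\Diamond$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item By \ax{k} and necessitation, both operators preserve provable implications and commute with conjunction. Axiom \ax{fun} handles negation.
\item By \ax{FP} and \ax{sw}, each of the three formulas implies the next. Axiom \ax{FP} for $\neg\varphi$ reads $\neg\varphi\to\lnext\neg\wprev\neg\neg\varphi$, so the third implies the first by item~1.
\item Necessitation and \ax{ind} give $\rho\to\Box\rho$. Necessitation and \ax{k} give $\Box\rho\to\Box\neg\psi$. Now apply \ax{dual}. The past case is identical. \qed
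\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:start}
If $\chi$ is consistent, then so is $\wprev\bot\wedge\Diamond\chi$.
\end{lemma}
\begin{proof}
Axiom \ax{U2} gives $\vdash\chi\to\Diamond\chi$ and $\vdash\lnext\Diamond\chi\to\Diamond\chi$. The latter and \ax{PF} give $\vdash\Diamond\chi\to\wprev\Diamond\chi$. If $\vdash\Diamond\chi\to\neg\wprev\bot$, then Lemma~\ref{lem:basic}(3) yields $\vdash\Diamond\chi\to\neg\once\wprev\bot$, and so $\vdash\neg\chi$ by \ax{initial}. \qed
\end{proof}

\section{Greedy sequences}\label{sec:greedy}

Let $\chi$ be consistent. Let $F$ be any finite set of formulas that contains $\wprev\bot$ and $\Diamond\chi$ and is closed under subformulas. For $X\subseteq F$ put
\[
\widehat X:=\bigwedge_{\varphi\in X}\varphi\ \wedge\bigwedge_{\varphi\in F\setminus X}\neg\varphi .
\]
The disjunction of all $\widehat X$ is a tautology. Hence, by necessitation and Lemma~\ref{lem:basic}(1),
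\begin{equation}\label{eq:cover}
\vdash\bigvee_{Y\subseteq F}\lnext\widehat Y .
\end{equation}
Call $Y$ a \emph{successor} of $X$ if $\widehat X\wedge\lnext\widehat Y$ is consistent. If $\widehat X$ is consistent, then $X$ has a successor by \eqref{eq:cover}. For every successor $Y$, the formula $\widehat Y$ is again consistent, by necessitation and \ax{fun}. Together with Lemma~\ref{lem:start}, this makes the following choices possible.

\begin{definition}\label{def:greedy}
Choose $X_0\subseteq F$ such that $\wprev\bot,\Diamond\chi\in X_0$ and $\widehat X_0$ is consistent. Among the successors of $X_n$, choose as $X_{n+1}$ one that occurs least often in $X_0,\dots,X_n$.
\end{definition}

\begin{lemma}\label{lem:fair}
There is no formula $\varphi\until\psi$ such that $\varphi\until\psi\in X_n$ and $\psi\notin X_n$ for all sufficiently large $n$.
\end{lemma}
\begin{proof}
Let $K$ consist of the sets that occur infinitely often in the sequence, and put $\rho:=\bigvee_{X\in K}\widehat X$. Since $F$ is finite, $K$ is non-empty, so $\rho$ is consistent.

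Let $Y$ be a successor of some $X\in K$. Some $Z$ is chosen directly after $X$ infinitely often, and at each of these choices $Y$ has already occurred at least as often as $Z$. Hence $Y\in K$. So $K$ is closed under successors, and \eqref{eq:cover} gives $\vdash\rho\to\lnext\rho$.

If $\varphi\until\psi$ were as in the statement, every $X\in K$ would contain $\varphi\until\psi$ and omit $\psi$. Then $\vdash\rho\to\Diamond\psi$ by \ax{U1}, while $\vdash\rho\to\neg\Diamond\psi$ by Lemma~\ref{lem:basic}(3). This contradicts the consistency of $\rho$. \qed
\end{proof}

\section{Semantics of $\LPLTLp$}

We recall the two semantics of \cite{Gha18}, beginning with the truth conditions they share.

\begin{definition}
A \emph{trace} is a relation $\Vdash$ between natural numbers and formulas such that $n\Vdash\bot$ never holds, and
\begin{align*}
n&\Vdash\varphi\to\psi &&\text{iff } n\Vdash\varphi \text{ implies } n\Vdash\psi,\\
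n&\Vdash\lnext\varphi &&\text{iff } n+1\Vdash\varphi,\\
n&\Vdash\wprev\varphi &&\text{iff } n=0 \text{ or } n-1\Vdash\varphi,\\
n&\Vdash\varphi\until\psi &&\text{iff, for some } m\ge n,\ m\Vdash\psi \text{ and } k\Vdash\varphi \text{ whenever } n\le k<m,\\
n&\Vdash\varphi\since\psi &&\text{iff, for some } m\le n,\ m\Vdash\psi \text{ and } k\Vdash\varphi \text{ whenever } m<k\le n.
\end{align*}
\end{definition}
Any choice of the prime formulas that hold at each $n$ extends to a unique trace.

\begin{definition}\label{def:model}
A \emph{(Mkrtychev-style) model} $\M$ consists of a set $S$ of states, a run $r:\N\to S$, a valuation $\nu:S\to\mathcal P(\Prop)$, and sets of formulas $\E_i(w,t)$, for all agents $i$, states $w$ and terms $t$, such that:
\begin{enumerate}
\item $[t]_i\varphi\in\CS$ implies $\varphi\in\E_i(w,t)$;
\item $\varphi\to\psi\in\E_i(w,t)$ and $\varphi\in\E_i(w,s)$ imply $\psi\in\E_i(w,t\cdot s)$;
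\item $\E_i(w,t)\cup\E_i(w,s)\subseteq\E_i(w,t+s)$;
\item $\varphi\in\E_i(w,t)$ implies $[t]_i\varphi\in\E_i(w,!t)$.
\end{enumerate}
Truth, written $(\M,n)\models\varphi$, is defined by the clauses for traces and two more: $P$ is true at $n$ iff $P\in\nu(r(n))$, and $[t]_i\varphi$ is true at $n$ iff $\varphi\in\E_i(r(n),t)$ and $\varphi$ is true at $n$.
\end{definition}

\begin{definition}
An \emph{interpreted system} has $S,\nu,\E_i$ as above, a non-empty set $\mathcal R$ of runs, and reflexive transitive relations $R_i$ on $S$ such that $vR_iw$ implies $\E_i(v,t)\subseteq\E_i(w,t)$. Truth at a point $(r,n)\in\mathcal R\times\N$ is defined along $r$ as above, with one change: $[t]_i\varphi$ is true at $(r,n)$ iff $\varphi\in\E_i(r(n),t)$ and $\varphi$ is true at all points $(r',n')$ with $r(n)R_ir'(n')$.
\end{definition}

In either semantics, $\varphi$ is a \emph{consequence} of $T$ if it is true wherever all members of $T$ are true.

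\section{Soundness and Completeness of $\LPLTLp$}\label{sec:complete}

\begin{theorem}[Soundness]\label{thm:sound}
If $T$ is finite and $T\vdash\varphi$, then $\varphi$ is a consequence of $T$ in both semantics.
\end{theorem}
\begin{proof}
It suffices to see that theorems are true everywhere. The rules preserve this property, and the propositional and temporal axioms hold in every trace. Axioms \ax{application}, \ax{sum} and \ax{positive introspection} follow from conditions 2--4 of Definition~\ref{def:model}. In an interpreted system the last also uses that $R_i$ is transitive and that evidence persists along $R_i$. Axiom \ax{reflexivity} follows from the truth clause for $[t]_i$ and, in an interpreted system, the reflexivity of $R_i$. Members of $\CS$ are true by condition~1 and induction on the number of prefixes. \qed
\end{proof}

For completeness, take $\chi$, $F$ and $X_0,X_1,\dots$ as in Section~\ref{sec:greedy}. From now on, $\Vdash$ is the trace in which a prime formula holds at $n$ iff it belongs to $X_n$.

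\begin{lemma}[Truth Lemma]\label{lem:truth}
For all $\theta\in F$ and $n\in\N$, we have $n\Vdash\theta$ iff $\theta\in X_n$. In particular $0\Vdash\Diamond\chi$, so $n\Vdash\chi$ for some $n$.
\end{lemma}
\begin{proof}
For each $\varphi\in F$, the consistent formula $\widehat X_n\wedge\lnext\widehat X_{n+1}$ decides $\varphi$ as $X_n$ does, and by Lemma~\ref{lem:basic}(1) it decides $\lnext\varphi$ as $X_{n+1}$ decides $\varphi$. So a provable Boolean combination of such formulas becomes a true statement when we read $\varphi$ as ``$\varphi\in X_n$'' and $\lnext\varphi$ as ``$\varphi\in X_{n+1}$''. If $\lnext\varphi$ is itself in $F$, its two readings agree.

We argue by induction on $\theta$. The prime case holds by definition, and the cases $\bot$, $\to$ and $\lnext$ are immediate from this observation.
\begin{itemize}
\item $\theta=\wprev\varphi$. By Lemma~\ref{lem:basic}, $\vdash\wprev\bot\to\theta$ and $\vdash\lnext\theta\leftrightarrow\varphi$. Hence $\theta\in X_0$, and $\theta\in X_{n+1}$ iff $\varphi\in X_n$, as required.

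\item $\theta=\varphi\since\psi$. Since $\vdash\wprev\bot\to\neg\sprev\theta$ and $\vdash\lnext\sprev\theta\leftrightarrow\theta$, axiom \ax{S2} gives
\[
\vdash\wprev\bot\to(\theta\leftrightarrow\psi)
\qquad\text{and}\qquad
\vdash\lnext\theta\leftrightarrow\lnext\psi\vee(\lnext\varphi\wedge\theta).
\]
Hence $\theta\in X_0$ iff $\psi\in X_0$, and $\theta\in X_{n+1}$ iff either $\psi\in X_{n+1}$, or $\varphi\in X_{n+1}$ and $\theta\in X_n$. The statement $n\Vdash\theta$ obeys the same recursion, so the claim follows by induction on $n$.

\item $\theta=\varphi\until\psi$. By \ax{U2}, $\theta\in X_k$ iff either $\psi\in X_k$, or $\varphi\in X_k$ and $\theta\in X_{k+1}$. If $n\Vdash\theta$, with $m$ as in the truth clause, this puts $\theta$ into $X_m,X_{m-1},\dots,X_n$ in turn. Conversely, let $\theta\in X_n$. For $k=n,n+1,\dots$, as long as $\psi\notin X_k$, we get $\varphi\in X_k$ and $\theta\in X_{k+1}$. By Lemma~\ref{lem:fair} this cannot continue forever, so $n\Vdash\theta$. \qed
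\end{itemize}
\end{proof}

\begin{lemma}\label{lem:model}
Let $\M$ be a model with $S=\N$, $r(n)=n$ and $\nu(n)=\Prop\cap X_n$. Suppose that, for all $n$ and all $[t]_i\varphi\in\Sub(\chi)$,
\begin{equation}\label{eq:agree}
\varphi\in\E_i(n,t)\quad\text{iff}\quad[t]_i\varphi\in X_n .
\end{equation}
Then $(\M,n)\models\chi$ for some $n$.
\end{lemma}
\begin{proof}
By the Truth Lemma it suffices to show, by induction on $\theta\in\Sub(\chi)$, that $(\M,n)\models\theta$ iff $n\Vdash\theta$. Both sides are traces and they agree on $\Prop$, so only $\theta=[t]_i\varphi$ needs attention. By \eqref{eq:agree}, the induction hypothesis and the Truth Lemma, $(\M,n)\models\theta$ iff $\theta\in X_n$ and $\varphi\in X_n$. The second condition follows from the first, by \ax{reflexivity} and the consistency of $\widehat X_n$. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\CS$ be any constant specification and let $T$ be finite. If $\varphi$ is a consequence of $T$ in either semantics, then $T\vdash\varphi$ in $\LPLTLp_\CS$, axiomatized with \ax{dual}.
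\end{theorem}
\begin{proof}
Suppose $T\not\vdash\varphi$, so that $\chi:=\bigwedge T\wedge\neg\varphi$ is consistent. Build $X_0,X_1,\dots$ for $F:=\Sub(\wprev\bot)\cup\Sub(\Diamond\chi)$. Take $S,r,\nu$ as in Lemma~\ref{lem:model}, and put
\[
\E_i(n,t):=\{\psi\mid\ \vdash\widehat X_n\to[t]_i\psi\}.
\]
Condition~1 of Definition~\ref{def:model} holds because members of $\CS$ are theorems, and conditions 2--4 hold by the corresponding axioms. Condition \eqref{eq:agree} holds because $\widehat X_n$ is consistent and decides every member of $F$. So $\chi$ is true somewhere in this model.

With $\mathcal R:=\{r\}$ and each $R_i$ the identity, the model becomes an interpreted system. Since $r$ is injective, the two truth clauses for $[t]_i$ coincide. Thus $\varphi$ is a consequence of $T$ in neither semantics. \qed
\end{proof}

This finishes the proof. Since \ax{dual} is valid, every complete calculus derives it, so Theorem~\ref{thm:complete} covers every reading of the axioms of \cite{Gha18} under which they are complete. The literal reading is not one of these.

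\begin{proposition}\label{prop:dual}
If \ax{dual} is removed from the axioms, then the valid formula $\neg\Diamond\bot$ is not derivable.
\end{proposition}
\begin{proof}
Evaluate formulas on $\N$ by the clauses for traces, with all atomic propositions false, with $[t]_i\varphi$ read as $\varphi$, and with one exception: $\varphi\until\bot$ holds at $n$ iff $\varphi$ holds at all $m\ge n$. Then $\Diamond\bot$ holds everywhere, and \ax{U1} and \ax{U2} remain true for $\psi=\bot$. The operator $\Box$ keeps its usual meaning, because a negation is never the formula $\bot$. Hence all remaining axioms and all members of $\CS$ hold everywhere, and the rules preserve this. \qed
\end{proof}

\section{Connecting principles}\label{sec:connect}

The table lists the eleven principles of \cite[Sect.~8]{Gha18}; the first five are due to Bucheli \cite{Buc15}. Each has its own new unary term operator, which we write as $f$ in every row. In an instance of a principle, $A$ denotes the displayed assertion with term $t$, and $B$ the one with term $ft$. To each row we attach a possibly empty operator $M$.
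\[
\begin{array}{l@{\qquad}l@{\qquad}c}
\text{name}&\text{axiom}&M\\ \hline
(\textsf{generalize}) & \Box[t]_i\varphi\to[ft]_i\Box\varphi & \Box\\
(\Box\textsf{-access}) & [t]_i\Box\varphi\to\Box[ft]_i\varphi & \once\\
(\lnext\textsf{-access}) & [t]_i\Box\varphi\to[ft]_i\lnext\varphi & \text{empty}\\
(\lnext\textsf{-right}) & [t]_i\lnext\varphi\to\lnext[ft]_i\varphi & \sprev\\
(\lnext\textsf{-left}) & \lnext[t]_i\varphi\to[ft]_i\lnext\varphi & \lnext\\
(\sofar\textsf{-generalize}) & \sofar[t]_i\varphi\to[ft]_i\sofar\varphi & \sofar\\
(\sofar\textsf{-access}) & [t]_i\sofar\varphi\to\sofar[ft]_i\varphi & \Diamond\\
(\wprev\textsf{-access}) & [t]_i\sofar\varphi\to[ft]_i\wprev\varphi & \text{empty}\\
(\wprev\textsf{-right}) & [t]_i\wprev\varphi\to\wprev[ft]_i\varphi & \lnext\\
(\sprev\textsf{-right}) & [t]_i\sprev\varphi\to\sprev[ft]_i\varphi & \lnext\\
(\sprev\textsf{-left}) & \sprev[t]_i\varphi\to[ft]_i\sprev\varphi & \sprev
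\end{array}
\]
The choice of $M$ ensures that, in any trace where the instance holds everywhere, $MA\to B$ holds everywhere too.

Let $Ax$ be any set of these principles. In this section $\vdash$ refers to the extension $\LPLTLp(Ax)_\CS$ by $Ax$, where $\CS$ may also justify the new axioms. All lemmas above remain true with the same proofs, since they use only the presence of the old axioms and rules.

\begin{definition}
The \emph{evidence trace} of a model is the trace in which $P$ holds at $n$ iff $P\in\nu(r(n))$, and $[t]_i\varphi$ holds at $n$ iff $\varphi\in\E_i(r(n),t)$. An \emph{$Ax$-model} is a model in whose evidence trace $MA\to B$ holds everywhere, for every instance of a principle in $Ax$.
\end{definition}
Written out, these are the evidence conditions of \cite[Sect.~8.1]{Gha18}. For example, the first row requires $\Box\varphi\in\E_i(r(n),ft)$ whenever $\varphi\in\E_i(r(m),t)$ for all $m\ge n$.

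\begin{lemma}\label{lem:shift}
For every instance of a principle in $Ax$, if $\vdash\delta\to A$, then $\vdash M\delta\to B$.
\end{lemma}
\begin{proof}
Let $\theta$ be the conjunction of the instance with $\delta\to A$, so that $\vdash\Box\theta\wedge\sofar\theta$. If the claim failed, $\Box\theta\wedge\sofar\theta\wedge M\delta\wedge\neg B$ would be consistent. By the Truth Lemma it would hold at some $n$ in some trace. In that trace $\theta$ holds everywhere, and hence so do $\delta\to A$ and $MA\to B$. Since $M$ is monotone, $B$ holds at $n$, a contradiction. \qed
\end{proof}

\begin{theorem}[Soundness and completeness]
Let $Ax$ be any set of the eleven principles, $\CS$ any constant specification for $\LPLTLp(Ax)$, and $T$ finite. Then $T\vdash\varphi$ in $\LPLTLp(Ax)_\CS$, axiomatized with \ax{dual}, iff $\varphi$ is a consequence of $T$ over $Ax$-models.
\end{theorem}
\begin{proof}
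For soundness, only the new axioms need checking. In each row, the condition on $Ax$-models supplies the evidence that the conclusion requires. The remaining requirements, including $n>0$ for $(\sprev\textsf{-right})$, hold because erasing the prefixes $[t]_i$ and $[ft]_i$ leaves a valid formula.

For completeness, it suffices to satisfy a consistent $\chi$. Define finite sets $D_0\subseteq D_1\subseteq\cdots$ by $D_0:=\Sub(\chi)\cup\{\top\}$ and
\[
D_{k+1}:=D_k\cup\{\delta\wedge\delta'\mid\delta,\delta'\in D_k\}\cup\Big\{M\bigvee C\ \Big|\ C\subseteq D_k,\ M\text{ in the table}\Big\},
\]
where disjunctions are taken in a fixed order and $\bigvee\emptyset:=\bot$. Write $|t|$ for the height of a term $t$. A \emph{witness} for $[t]_i\psi$ is a formula $\delta\in D_{|t|}$ with $\vdash\delta\to[t]_i\psi$.

Let $d$ bound the heights of the terms in $\chi$. Carry out the construction of Section~\ref{sec:greedy} with some $F\supseteq D_d$, and let $\Vdash$ be the resulting trace. Take $S,r,\nu$ as in Lemma~\ref{lem:model}, and put
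\[
\E_i(n,t):=\{\psi\mid n\Vdash\delta\text{ for some witness $\delta$ for }[t]_i\psi\}.
\]
This defines a model. For condition~1 use the witness $\top$, for condition~2 the conjunction of the two given witnesses, and for conditions 3 and~4 the given witness itself.

It is an $Ax$-model. Given an instance of a principle in $Ax$, let $\delta$ be the disjunction of all witnesses for $A$. Then $A$ holds at $m$ in the evidence trace iff $m\Vdash\delta$. So if $MA$ holds at $n$ in the evidence trace, then $n\Vdash M\delta$. Now $M\delta\in D_{|ft|}$, and by Lemma~\ref{lem:shift} it is a witness for $B$. Hence $B$ holds at $n$ in the evidence trace.

Finally we check \eqref{eq:agree}. Let $[t]_i\psi\in\Sub(\chi)$. This formula is a witness for itself, so $[t]_i\psi\in X_n$ implies $\psi\in\E_i(n,t)$. Conversely, any witness for it lies in $D_d\subseteq F$. If that witness holds at $n$, it belongs to $X_n$ by the Truth Lemma, and then $[t]_i\psi\in X_n$ because $\widehat X_n$ is consistent. By Lemma~\ref{lem:model}, $\chi$ is true somewhere in the model. \qed
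\end{proof}

\end{document}
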